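\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Sharp Threshold for the Regularity Condition of Inexact Augmented Lagrangian Methods under Random Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

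\begin{document}
\maketitle

\begin{abstract}
Complexity results for the inexact augmented Lagrangian method (iALM) with nonconvex constraints rest on a regularity condition that bounds the constraint violation by its stationarity residual. The condition is known to hold for strictly feasible affine equations on a ball. We ask how much curvature it tolerates. For $\alpha n$ Gaussian quadratic equations in $n$ variables, we give an explicit radius $R_*(\alpha)$ such that, with high probability, the condition holds on the whole ball of any radius $R<R_*$, with a constant independent of $n$. The iALM then finds an $\eps$-KKT point from every starting point, with a dimension-free number of gradient steps. The threshold is exact for $\alpha\le10^{-3}$: for $R>R_*$ and zero right-hand side, the best constant tends to zero. For all other $\alpha$, it is exact up to a factor of three. As $\alpha\to0$, we have $R_*^2\sim1/(\alpha\log(1/\alpha))$, whereas perturbation of the affine case stops before $R=1/2$. We also find a range of radii in which typical instances are uniformly regular although their Jacobians are asymptotically singular inside the ball.
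\end{abstract}

\section{INTRODUCTION}

Augmented Lagrangian and penalty methods solve a constrained problem by computing near-stationary points of penalized problems. When the constraints are nonconvex, such points can be far from feasible, however large the penalty is. Many complexity analyses exclude this by a regularity condition, e.g., \citep{sahin2019,li2021,lin2022,goyens2026}. Their bounds are polynomial in the inverse of the regularity constant, so they are informative in high dimension only if this constant does not deteriorate.

We study the constant for the quadratically constrained problem
\begin{equation}\label{eq:prob}
\min_{x\in X}\ g(x),\quad\text{s.t. } c_i(x):=a_i^\top x+\tfrac12x^\top Q_ix-b_i=0,\quad i=1,\dots,l,
\end{equation}
where $X=\{x\in\RR^n:\|x\|\le R\}$ and $g$ is smooth and possibly nonconvex. Let $J$ be the Jacobian of $c$, and let $\cN_X$ be the normal cone of $X$. The regularity condition asks for some $v>0$ with
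\begin{equation}\label{eq:reg}
v\,\|c(x)\|\le\dist\big(0,\ J(x)^\top c(x)+\cN_X(x)\big).
\end{equation}

\citet{li2021} assume \eqref{eq:reg} along the iterates of their iALM. Their Claim~2 proves it on the whole ball for affine equations of full row rank with an interior solution. They name quadratically constrained programs as an application, and they ask how \eqref{eq:reg} compares with the Mangasarian--Fromovitz constraint qualification (MFCQ). Their two examples with nonconvex constraints both have an infeasible stationary point at the origin, so \eqref{eq:reg} fails on part of the domain in both. This leads to our question: \emph{how far does their claim for the ball extend to typical quadratic equations?}

The radius measures the nonconvexity. After rescaling $X$ to the unit ball, $R$ is the weight of the quadratic terms relative to the linear ones.

\subsection{Related works}

Condition \eqref{eq:reg} was used for the iALM by \citet{sahin2019}. Under it, \citet{li2021} and \citet{lin2022} find an $\eps$-KKT point with $\tilde O(\eps^{-3})$ gradient evaluations. \citet{zuo2026a} need only $O(\eps^{-2})$ evaluations and $\tilde O(\eps^{-5/2})$ proximal steps. They require \eqref{eq:reg} only near the feasible set, provided the starting point is nearly feasible. \citet{zuo2026b} compare such conditions with classical constraint qualifications. We are not aware of previous work that determines when \eqref{eq:reg} holds for a random nonconvex family with $l$ proportional to $n$.

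For underdetermined systems, the usual way to verify an inequality like \eqref{eq:reg} is to show that the Jacobian stays close to a well-conditioned matrix \citep{oymak2019,liu2022}. \citet{montanari2023} study Gaussian systems on a sphere and note that this approach does not capture all regimes in which gradient descent succeeds. They determine the threshold at which a class of algorithms finds near-solutions, and they bound the satisfiability threshold by a second moment. \citet{kentdobias2025} studies the topology of such solution sets with methods of statistical physics. In contrast, \eqref{eq:reg} must hold at \emph{every} point of $X$, because the objective can lead the iterates anywhere. Landscape results for overdetermined quadratic systems, e.g., \citep{thaker2020}, allow saddle points, which \eqref{eq:reg} forbids.

The closest work in method concerns topological trivialization of random landscapes \citep{fyodorov2014}. In particular, \citet{huang2023} exclude approximate critical points of multi-species spin glasses by Kac--Rice estimates, and our first-moment argument follows this idea. The function $y^\top c(x)$ with $b=0$ is a two-species model on a product of spheres, but it never satisfies their trivialization criterion. We use the fact that only critical points with two prescribed signs can violate \eqref{eq:reg}. Other borrowed tools are credited where they appear.

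\subsection{Contributions}

We obtain three results for Gaussian data with $l\approx\alpha n$. First, below an explicit radius $R_*(\alpha)$, condition \eqref{eq:reg} holds on all of $X$ with a dimension-free constant (Theorem~\ref{thm:below}). This gives a complexity bound for the iALM with no regularity assumption on the iterates and no condition on the starting point (Corollary~\ref{cor:ialm}). Second, the radius is optimal for $\alpha\le10^{-3}$, and it is optimal within a factor of three for every $\alpha$ (Theorem~\ref{thm:above}). Third, the result does not follow from a uniform rank condition. For $\alpha\le10^{-3}$, the Jacobian becomes asymptotically singular at a radius strictly smaller than $R_*$ (Theorem~\ref{thm:mfcq}).

\subsection{Comparison of the radii}

Let $A$ have rows $a_i^\top$, and put $Q(y)=\sum_iy_iQ_i$. The perturbation approach starts from
\[
\sigma_{\min}(J(x))\ge\sigma_{\min}(A)-\|x\|\max_{\|y\|=1}\|Q(y)\|.
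\]
In our model, $\sigma_{\min}(A)\to1-\sqrt\alpha$ and $\|Q_1\|\to2$, so this bound is void beyond the radius $(1-\sqrt\alpha)/2$. Table~\ref{tab} compares that radius with ours.

\begin{table}[h]
\centering
\caption{Radii for dimension-free regularity, evaluated from the formulas in the text.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\alpha$ & $0.5$ & $0.1$ & $10^{-2}$ & $10^{-3}$ & $10^{-4}$\\\hline\hline
perturbation bound is void above & 0.146 & 0.342 & 0.450 & 0.484 & 0.495\\\hline
regularity holds below (Theorem~\ref{thm:below}) & 0.53 & 1.41 & 3.92 & 10.76 & 30.28\\\hline
regularity fails above (Theorem~\ref{thm:above}) & 1.00 & 3.00 & 9.95 & 10.76 & 30.28\\\hline
\end{tabular}
\end{table}

\subsection{Notations, definitions, and assumptions}

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For an $l\times n$ matrix, $\sigma_{\min}$ is the $l$-th singular value. The quantities $\alpha$ and $R$ are fixed as $n\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on them, but never on $n$ or $b$. We write $F(x)=c(x)+b$. Note that
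\[
J(x)^\top y=A^\top y+Q(y)x,\qquad \cN_X(x)=\{\mu x:\ \mu\ge0,\ \mu(R-\|x\|)=0\}.
\]

\begin{assumption}[Gaussian data]\label{as}
We have $l=\lfloor\alpha n\rfloor$ with $0<\alpha<1$, and each $Q_i$ is symmetric. The entries of $A$ and the entries of the $Q_i$ on and above the diagonal are independent centered Gaussians. The diagonal entries of the $Q_i$ have variance $2/n$, and all other entries have variance $1/n$. The vector $b$ is deterministic.
\end{assumption}

Assumption~\ref{as} is in force throughout. The law of $F$ is invariant under orthogonal changes of coordinates in $\RR^n$ and in $\RR^l$.

\begin{definition}[regularity constant]
We denote by $v_n$ the largest $v\ge0$ for which \eqref{eq:reg} holds at all $x\in X$.
\end{definition}

\begin{definition}[$\eps$-KKT point]
A point $x\in X$ is $\eps$-KKT if $\|c(x)\|\le\eps$ and $\dist(0,\nabla g(x)+J(x)^\top y+\cN_X(x))\le\eps$ for some $y\in\RR^l$.
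\end{definition}

\begin{definition}[critical radius]
The critical radius $R_*=R_*(\alpha)$ is the positive zero of
\begin{equation}\label{eq:Sigma}
\Sigma(r)=(1-\alpha)\log\frac{r^2}{(1-\alpha)(1+r^2)}+\alpha\log\frac{2(1+r^2)}{\alpha(2+r^2)}.
\end{equation}
\end{definition}

The zero exists and is unique, since $\Sigma$ increases strictly from $-\infty$ to a positive limit. Expanding \eqref{eq:Sigma} gives $1/(\alpha R_*^2)=\log(2e/\alpha)+o(1)$ as $\alpha\to0$. Given a radius $r$, we abbreviate
\[
s=1+r^2,\qquad \xi=r^2+\frac{r^4}2,\qquad \kappa=\frac{\alpha}{1-\alpha},\qquad h_\alpha=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).
\]
In this notation,
\begin{equation}\label{eq:Sigma2}
\Sigma(r)=h_\alpha+\log(r^2/s)+\alpha\log(s^2/\xi).
\end{equation}

We use two standard facts \citep[Proposition~5.34 and Corollary~5.35]{vershynin2012}. An $M$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2M^2)}$. The singular values of $A$ lie within $\sqrt{l/n}+t$ of $1$, except with probability $2e^{-nt^2/2}$. In addition, $u^\top Q(y)u'$ has variance at most $2/n$ for unit vectors $u,u',y$. A union bound over $\frac16$-nets of the three spheres therefore gives an absolute constant $K$ such that the event
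\[
\cE=\Big\{\tfrac12(1-\sqrt\alpha)\le\sigma_{\min}(A),\quad\|A\|\le3,\quad\|Q(y)\|\le K\|y\|\ \text{ for all }y\Big\}
\]
has probability $1-e^{-\Omega(n)}$. On $\cE$, the Jacobian is $K$-Lipschitz, and $\|J\|$ and $\|F\|$ are $O(1)$ on $X$.

\section{MOMENT ESTIMATES FOR NEAR-STATIONARY POINTS}

This section gives the estimates behind the main theorems. All proofs are in Appendix~\ref{app}.

Suppose \eqref{eq:reg} fails at $x$ for a small $v$. Put $t=\|c(x)\|$ and $y=c(x)/t$. Then, for some $\mu\ge0$, the pair $(x,y)$ is an approximate zero of
\[
V_{\mu,t}(x,y)=\begin{bmatrix}J(x)^\top y+\mu x\\ c(x)-ty\end{bmatrix},
\quad\text{whose Jacobian is}\quad
H=\begin{bmatrix}Q(y)+\mu I&J(x)^\top\\ J(x)&-tI\end{bmatrix}.
\]
An approximate zero is surrounded by an ellipsoid of approximate zeros, whose volume is controlled by a determinant. Below $R_*$, we show that the expected volume of all relevant approximate zeros is exponentially smaller than that of one ellipsoid. In the other direction, a second moment produces approximate zeros with $\mu=t=0$.

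\subsection{Determinant of the primal-dual Jacobian}

The first lemma is a two-block version of a generating function known for Wigner matrices \citep{kosters2008}. It lets us avoid the limiting spectrum of $H$.

\begin{lemma}\label{lem:gf}
Let $W$ be a real symmetric matrix with $n_1$ indices of type $1$ and $n_2$ indices of type $2$. Its entries above the diagonal are independent centered Gaussians, with variance $S_{ab}$ between types $a$ and $b$. Its diagonal entries of type $a$ equal $u_a\in\RR$. Let $Z=\diag(z_1,z_2)\succ0$, and suppose the $2\times2$ matrix $SZ$ has spectral radius $\varrho<1$. Then, for every real $\gamma$,
\[
\EE\det(W^2+\gamma^2I)\le\frac{n_1!\,n_2!}{z_1^{n_1}z_2^{n_2}(1-\varrho)^{6}}\,
\exp\Big(u^\top(Z^{-1}+S)^{-1}u+\gamma^2\one^\top(Z^{-1}-S)^{-1}\one\Big).
\]
\end{lemma}

Concentration of spectral statistics, as in \citep{guionnet2000}, turns this into a bound that holds at all points simultaneously. Define
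\begin{align*}
U(r,\mu,t)&=\tfrac12(\mu+\kappa t/s)^2+\kappa t^2/s^2,\\
\Lambda(r,\mu,t)&=-(1+\alpha)-(1-\alpha)\log(1-\alpha)+2\alpha\log s+U(r,\mu,t).
\end{align*}

\begin{lemma}\label{lem:det}
Fix $T>0$ and $\theta\in(0,1)$, and let $\gamma=\theta/\sqrt{1+\kappa}$. With probability $1-e^{-\Omega(n)}$,
\[
\tfrac1n\log\det(H^2+\gamma^2I)\le\Lambda(\|x\|,\mu,t)+6\theta
\]
for all $x\in X$, all unit vectors $y$, and all $\mu,t\in[0,T]$.
\end{lemma}

\subsection{First moment}

The determinant bound grows with $\mu$ and $t$ through $U$. The density of $V_{\mu,t}$ near zero decays through
\[
P(r,\mu,t)=(r\mu+2t/r)^2+2(\mu+t/r^2)^2.
\]

\begin{lemma}\label{lem:dens}
Let $\|x\|=r>0$ and $\|y\|=1$. The density of $(J(x)^\top y,F(x))$ at $(p_1,p_2)\in\RR^n\times\RR^l$ is at most
\[
\Big(\frac n{2\pi}\Big)^{\frac{n+l}2}s^{-\frac{n-1}2}\,\xi^{-\frac{l-1}2}\,\frac{\sqrt2}{r^2}\,
\exp\Big(-\frac n2P\big(r,\,-x^\top p_1/r^2,\,y^\top p_2\big)\Big).
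\]
\end{lemma}

The next lemma shows that the resulting exponent never exceeds $\Sigma(R)$. It uses the signs of $\mu$ and $t$. The parameter $m$ will be the cosine of the angle between $y$ and $-b$.

\begin{lemma}\label{lem:exp}
Let $0<r\le R<R_*$ and $\|b\|^2\le\alpha R^4/2$. If $\mu,t\ge0$, $\mu(R-r)=0$ and $|m|\le1$, then
\[
\Sigma(r)+U(r,\mu,t)-P\big(r,\mu,t-m\|b\|\big)-\alpha m^2\le\Sigma(R).
\]
\end{lemma}

\subsection{Second moment}

For $j\in\{0,1\}$, let
\[
\cR_j(r)=\min_{\|x\|=r,\ \|y\|=1}\Big(\frac{\|J(x)^\top y\|^2}{s}+j\,\frac{\|F(x)\|^2}{\xi}\Big)^{1/2}.
\]
A small $\cR_0$ gives a point with a nearly singular Jacobian. A small $\cR_1$ gives such a point that also nearly solves $F(x)=0$. For $p,q\in(-1,1)$, put
\[
\phi=\frac{1+r^2p}{s},\qquad\psi=\frac{r^2p+r^4p^2/2}{\xi},
\]
\[
G_j(p,q)=\log\frac{1-p^2}{1-q^2\phi^2}+\alpha\log(1-q^2)-j\alpha\log(1-\psi^2).
\]
The following lemma combines a second moment with concentration, a device that goes back to \citet{frieze1990}.

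\begin{lemma}\label{lem:second}
Fix $r>0$ and $j\in\{0,1\}$. If $G_j\le0$ on $(-1,1)^2$, then $\cR_j(r)=O(\sqrt{\log n/n})$ with probability $1-O(1/n)$.
\end{lemma}

For $\alpha\le10^{-3}$, define
\begin{equation}\label{eq:R0}
R_0=\Big[\alpha\Big(\log\frac1\alpha+\log\log\frac1\alpha\Big)\Big]^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:G}
The following statements hold, with all inequalities for $G_j$ valid on $(-1,1)^2$.
\begin{enumerate}
\item[(a)] If $r^2\ge(1-\alpha)/\alpha$, then $G_1\le0$.
\item[(b)] If $\alpha\le10^{-3}$, then $R_0<R_*$, and $G_1\le0$ for all $r\ge R_*$ sufficiently close to $R_*$.
\item[(c)] If $\alpha\le10^{-3}$ and $r=R_0$, then $G_0\le0$.
\end{enumerate}
\end{lemma}

Part (b) says that the second moment succeeds exactly where the first moment stops.

\section{REGULARITY AND COMPLEXITY RESULTS}

\subsection{Main theorems}

\begin{theorem}[regularity below the threshold]\label{thm:below}
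Let $0<\alpha<1$ and $0<R<R_*(\alpha)$. There is $v_0=v_0(\alpha,R)>0$ with the following property. For every $b$ with $\|b\|^2\le\alpha R^4/2$, with probability $1-e^{-\Omega(n)}$, problem \eqref{eq:prob} is feasible and
\[
v_n\ge v_0.
\]
On the same event, $\dist(0,J(x)^\top y+\cN_X(x))\ge v_0\|y\|$ for every feasible $x$ and every $y\in\RR^l$.
\end{theorem}

\begin{remark}
The bound on $\|b\|$ is the typical norm of the quadratic part of $c$ at a boundary point of $X$. Since $R_*\to\infty$ as $\alpha\to0$, the quadratic terms may dominate the linear ones by any fixed factor while the number of constraints remains proportional to $n$.
\end{remark}

\begin{theorem}[loss of regularity above the threshold]\label{thm:above}
Let $\bar R=R_*$ if $\alpha\le10^{-3}$, and let $\bar R=\sqrt{(1-\alpha)/\alpha}$ otherwise. Then $\bar R<3R_*$. If $b=0$ and $R>\bar R$, then, with probability $1-O(1/n)$,
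\[
v_n=O\big((\log n/n)^{1/4}\big).
\]
\end{theorem}

\begin{remark}
The proof uses \eqref{eq:reg} only at points where $\|c(x)\|=o(1)$. Hence the same bound holds for the local condition of \citet[Assumption~2]{zuo2026a}, which imposes \eqref{eq:reg} on $\{x\in X:\|c(x)\|\le B\}$, for any fixed $B>0$. Thus, for $\alpha\le10^{-3}$ and $b=0$, the local and the global condition have the same threshold.
\end{remark}

At interior points of $X$, MFCQ for equality constraints means that $J(x)$ has full row rank. The next result shows that \eqref{eq:reg} survives after this property has ceased to hold uniformly on the domain.

\begin{theorem}[regularity without uniform MFCQ on the domain]\label{thm:mfcq}
Let $\alpha\le10^{-3}$, let $R$ lie in the nonempty interval $(R_0,R_*)$, and let $\|b\|^2\le\alpha R^4/2$. With probability $1-O(1/n)$,
\[
v_n\ge v_0\qquad\text{and}\qquad\min_{\|x\|=R_0}\sigma_{\min}(J(x))=O\big(\sqrt{\log n/n}\big).
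\]
\end{theorem}

\begin{remark}
Repeating an affine equation also separates \eqref{eq:reg} from MFCQ, but such an instance is degenerate. The separation in Theorem~\ref{thm:mfcq} holds for typical instances.
\end{remark}

\subsection{Complexity of the iALM}

Let $\cL_\beta(x,y)=g(x)+y^\top c(x)+\frac\beta2\|c(x)\|^2$. The iALM of \citet{li2021} takes $\beta_k=\beta_0\sigma^k$ with $\beta_0>0$ and $\sigma>1$. Starting from $x^k$, it computes $x^{k+1}\in X$ with
\begin{equation}\label{eq:inner}
\dist\big(0,\nabla_x\cL_{\beta_k}(x^{k+1},y^k)+\cN_X(x^{k+1})\big)\le\eps.
\end{equation}
Its dual steps have summable lengths, so that $\|y^k\|\le y_{\max}$ for all $k$.

\begin{corollary}[dimension-free complexity]\label{cor:ialm}
In the setting of Theorem~\ref{thm:below}, the following holds with probability $1-e^{-\Omega(n)}$, simultaneously for all $\eps\in(0,1)$, all $x^0\in X$, and all $g$ whose gradient on $X$ is $L_0$-Lipschitz and bounded by $B_0$. The iALM produces an $\eps$-KKT point within $\log_\sigma(1/\eps)+O(1)$ outer iterations. If \eqref{eq:inner} is attained by projected gradient steps, then $O(\eps^{-3})$ such steps suffice in total. The constants depend only on $\alpha,R,L_0,B_0,\beta_0,\sigma$ and $y_{\max}$.
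\end{corollary}

\begin{remark}
The order in $\eps$ is that of \citet{li2021}. The new point is that regularity is proved, with a constant independent of $n$. Other methods benefit in the same way. For example, the local condition of \citet{zuo2026a} holds here for every $B$, so their $O(\eps^{-2})$ method no longer needs a nearly feasible starting point.
\end{remark}

\section{CONCLUSION}

For Gaussian quadratic equations on a ball, the regularity condition of the iALM holds globally and with a dimension-free constant well beyond the nearly affine regime. We located the radius at which this ends, exactly for $\alpha\le10^{-3}$ and within a factor of three in general. The exact radius for larger $\alpha$ remains open. Above the threshold we proved $v_n\to0$ for $b=0$, and we have not shown that $v_n$ equals zero there.

\appendix

\section{PROOFS}\label{app}

Throughout the appendix, $N=n+l$. The \emph{standardized data} is the standard Gaussian vector obtained by dividing each independent entry in Assumption~\ref{as} by its standard deviation. For bounded $x$ and unit $y$, the Cauchy--Schwarz inequality shows that $F(x)$, $J(x)$ and $Q(y)$ are $O(n^{-1/2})$-Lipschitz functions of the standardized data, with the Frobenius norm on matrices.

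\subsection{Proof of Lemma~\ref{lem:gf}}

Keep $S,u,\gamma$ fixed, and denote the expectation by $f_{n_1,n_2}\ge0$. Put $d=u+\mathrm i\gamma\one$. Expand
\[
\det(W^2+\gamma^2I)=\det(W+\mathrm i\gamma I)\det(W-\mathrm i\gamma I)
\]
as a sum over pairs of permutations $(\pi,\pi')$. The expected value of each term, including its sign, factors over the orbits of the group generated by $\pi$ and $\pi'$. The exponential formula for labeled structures gives
\begin{equation}\label{eq:egf}
\sum_{n_1,n_2\ge0}f_{n_1,n_2}\frac{z_1^{n_1}z_2^{n_2}}{n_1!\,n_2!}
=\exp\Big(\sum_{k\ge1}\frac1{k!}\sum_{a\in\{1,2\}^k}z_{a_1}\cdots z_{a_k}\,C_a\Big).
\end{equation}
Here $C_a$ is the total weight of the pairs that have a single orbit on $k$ indices of types $a_1,\dots,a_k$.

A term has nonzero expectation only if every off-diagonal variable occurs an even number of times. If one permutation has a cycle of length at least three, then the other must use each edge of that cycle exactly once. It therefore traverses the same cycle in one of the two directions. On every other orbit, both permutations are involutions, and their transpositions alternate along a cycle or a path.

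\emph{Cycles.} For $k\ge3$ there are $2(k-1)!$ pairs that traverse a common $k$-cycle. For even $k\ge4$ there are also $(k-1)!$ alternating cycles. Each of these pairs has sign $+1$, and its weight is the product of the edge variances. For $k=2$, the common transposition has weight $3S_{a_1a_2}^2$. Hence cycles contribute to the exponent in \eqref{eq:egf} at most
\[
\sum_{k\ge2}\frac3k\tr\big((SZ)^k\big)\le-6\log(1-\varrho).
\]

\emph{Paths.} Let $B_k=Z(SZ)^{k-1}$, a real symmetric matrix. A path on $k$ indices has sign $(-1)^{k-1}$. For odd $k$, one end is fixed by $\pi$ and the other by $\pi'$; when $k=1$ the ends coincide. There are $k!$ such pairs, and they contribute $d^\top B_k\bar d$. For even $k$, both ends are fixed by the same permutation. There are $k!/2$ pairs for each choice of that permutation, and together they contribute $-\mathrm{Re}\,(d^\top B_kd)$. In both cases the contribution is
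\[
(-1)^{k-1}u^\top B_ku+\gamma^2\one^\top B_k\one.
\]
Its sum over $k\ge1$ is $u^\top(Z^{-1}+S)^{-1}u+\gamma^2\one^\top(Z^{-1}-S)^{-1}\one$.

All series converge absolutely, because $SZ$ has nonnegative entries and $\varrho<1$. Each term on the left of \eqref{eq:egf} is nonnegative and so is at most the sum. This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:det}}

For symmetric $N\times N$ matrices, let $f(H)=\frac1n\log\det(H^2+\gamma^2I)$. The function $\lambda\mapsto\log(\lambda^2+\gamma^2)$ is $\frac1\gamma$-Lipschitz. By the Hoffman--Wielandt inequality,
\begin{equation}\label{eq:lip}
|f(H)-f(H')|\le\frac{\sqrt N}{n\gamma}\|H-H'\|_F\le\frac2\gamma\|H-H'\|.
\end{equation}

We first bound $\EE f(H)$ at a fixed $(x,y,\mu,t)$. By invariance, take $x=re_1$ and $y=e_1$. Then $Q(y)=Q_1$. The entries of $J(x)$ outside its first row and column are independent $N(0,s/n)$ variables, and they are independent of $Q_1$. Replace that row and column by fresh $N(0,s/n)$ variables, and replace the diagonal of $Q_1$ by zeros. This turns $H$ into a matrix $W$ with $\EE\|H-W\|_F^2=O(1)$. By \eqref{eq:lip}, $\EE f(H)=\EE f(W)+o(1)$.

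We apply Lemma~\ref{lem:gf} to $W$ with $(n_1,n_2)=(n,l)$, $u=(\mu,-t)^\top$, $S=S_0/n$ and $Z=\frac n{1+\theta}D^{-1}$, where
\[
S_0=\begin{bmatrix}1&s\\s&0\end{bmatrix},\qquad D=\begin{bmatrix}1+\kappa&0\\0&s^2/\kappa\end{bmatrix}.
\]
Since $D-S_0\succeq0$ and $D+S_0\succ0$, we have $\varrho\le1/(1+\theta)$. Using $\det(D+S_0)=2s^2/\kappa$, we also obtain
\begin{align*}
\tfrac1n\,u^\top(Z^{-1}+S)^{-1}u&\le u^\top(D+S_0)^{-1}u=U(r,\mu,t),\\
\tfrac1n\,\gamma^2\one^\top(Z^{-1}-S)^{-1}\one&\le\gamma^2\one^\top(\theta D)^{-1}\one\le\gamma^2(1+\kappa)/\theta=\theta.
\end{align*}
By Stirling's formula,
\[
\frac1n\log\frac{n!\,l!}{z_1^nz_2^l}=-(1+\alpha)-(1-\alpha)\log(1-\alpha)+2\alpha\log s+(1+\alpha)\log(1+\theta)+o(1).
\]
Jensen's inequality now gives $\EE f(H)\le\Lambda(r,\mu,t)+4\theta$ for large $n$, uniformly in $(x,y,\mu,t)$.

By \eqref{eq:lip}, $f(H)$ is an $O(1/n)$-Lipschitz function of the standardized data. It therefore exceeds $\Lambda+5\theta$ with probability at most $e^{-\Omega(n^2)}$. On $\cE$, the difference $f(H)-\Lambda$ is $O(1)$-Lipschitz in $(x,y,\mu,t)$, again by \eqref{eq:lip}. So a net of $e^{O(n)}$ points approximates it within $\theta$. A union bound over this net completes the proof. \qed

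\subsection{Proof of Lemma~\ref{lem:dens}}

Take $x=re_1$ and $y=e_1$. The last $n-1$ coordinates of $J(x)^\top y$ have variance $s/n$, and the last $l-1$ coordinates of $F(x)$ have variance $\xi/n$. They are mutually independent and independent of the two first coordinates, which are
\[
(J(x)^\top y)_1=g_1+\sqrt2\,rg_2,\qquad F_1(x)=rg_1+r^2g_2/\sqrt2.
\]
Here $g_1=A_{11}$ and $g_2=(Q_1)_{11}/\sqrt2$ are independent $N(0,1/n)$ variables. This linear map has determinant $-r^2/\sqrt2$. It takes the value $(-\mu r,t)$ at $g_1=r\mu+2t/r$ and $g_2=-\sqrt2(\mu+t/r^2)$, where $g_1^2+g_2^2=P(r,\mu,t)$. Bounding the other $N-2$ densities by their values at zero gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

Evaluating \eqref{eq:Sigma} at the radius $(2\kappa)^{-1/2}$ gives
\[
\Sigma\big((2\kappa)^{-1/2}\big)>-(1-\alpha)\log(1+\alpha)+\alpha\log(1/\alpha)\ge0.
\]
Hence $\kappa R^2<1/2$. Put $w=m\|b\|$ and $t'=t-w$. Then $2w^2\le\alpha m^2R^4$.

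\emph{Case $r=R$.} Let $\zeta=\big(R\mu+2t'/R,\ \sqrt2(\mu+t'/R^2),\ \sqrt2w/R^2\big)$. Then $\|\zeta\|^2\le P(R,\mu,t')+\alpha m^2$. Because $\mu,t\ge0$ and $\kappa/s\le1/R^2$,
\[
0\le\mu+\frac{\kappa t}s\le\mu+\frac t{R^2}=\frac{\zeta_2+\zeta_3}{\sqrt2}\le\|\zeta\|.
\]
Moreover,
\[
0\le\frac tR=\zeta_1+\frac{R(\zeta_3-\zeta_2)}{\sqrt2}\le\sqrt s\,\|\zeta\|.
\]
Therefore $U\le(\frac12+\kappa R^2/s)\|\zeta\|^2\le\|\zeta\|^2$, as required.

\emph{Case $r<R$.} Now $\mu=0$. With $\bar\kappa=\kappa+\kappa^2/2$,
\[
U=\bar\kappa t^2/s^2\le2\bar\kappa t'^2+2\bar\kappa w^2/s.
\]
The first term is at most $(4/r^2+2/r^4)t'^2=P(r,0,t')$, since $\kappa\le1/(2r^2)$. The second is at most $\alpha m^2(1+R^2)/s$, since $\bar\kappa R^4\le R^2/2+1/8$. Thus
\[
U-P(r,0,t')-\alpha m^2\le\alpha(R^2-r^2)/s.
\]
On the other hand, the second term of \eqref{eq:Sigma} is increasing, and $\log z\ge1-1/z$. Hence
\[
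\Sigma(R)-\Sigma(r)\ge(1-\alpha)\log\frac{R^2s}{r^2(1+R^2)}\ge(1-\alpha)\frac{R^2-r^2}{R^2s}\ge\alpha\,\frac{R^2-r^2}{s}.
\]
The last two displays give the claim. \qed

\subsection{Proof of Lemma~\ref{lem:second}}

Let $\cZ$ be the average of
\[
\exp\Big(-\frac{n^2}2\Big[\frac{\|J(x)^\top y\|^2}s+j\,\frac{\|F(x)\|^2}\xi\Big]\Big)
\]
over $x$ and $y$ uniform on the spheres of radii $r$ and $1$. For a centered Gaussian vector $w$ with covariance $C/n$, we have $\EE e^{-n^2\|w\|^2/2}=\det(I+nC)^{-1/2}$. By the proof of Lemma~\ref{lem:dens}, the relevant $C$ is the identity except for a fixed block of size at most two. Hence
\[
\EE\cZ=\Omega\big((1+n)^{-(n+jl)/2}\big).
\]

For the second moment, take two pairs $(x,y)$ and $(x',y')$, with $p=x^\top x'/r^2$ and $q=y^\top y'$. Rotate so that $x,x'\in\mathrm{span}(e_1,e_2)$. For $k\ge3$, the $k$-th coordinates of $J(x)^\top y$ and $J(x')^\top y'$ have variance $s/n$ and correlation $q\phi$. For each $i$, the variables $F_i(x)$ and $F_i(x')$ have variance $\xi/n$ and correlation $\psi$. These $n-2+l$ pairs depend on disjoint sets of entries, so they are independent.

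Let $\nu=n^2/(1+n)^2$. A pair with correlation $\rho$ contributes the factor $(1+n)^{-1}(1-\nu\rho^2)^{-1/2}$. Dropping the coordinates $k=1,2$ from the exponent only increases the integrand. Thus
\[
\frac{\EE\cZ^2}{(\EE\cZ)^2}\le O(n^2)\ \EE_{p,q}\Big[(1-\nu q^2\phi^2)^{-\frac{n-2}2}(1-\nu\psi^2)^{-\frac{jl}2}\Big].
\]
The joint density of $(p,q)$ is at most $n(1-p^2)^{(n-3)/2}(1-q^2)^{(l-3)/2}$. Put $n'=(l-3)/\alpha$, so that $n-4/\alpha\le n'\le n-3$. Since $1-\nu\ge1/(n+1)$, replacing $n-2$ by $n'$ and $l$ by $\alpha n'$ inside the brackets costs a factor $n^{O(1)}$. We may then replace $\nu$ by $1$, and $n-3$ by $n'$ in the density. This gives
\[
\frac{\EE\cZ^2}{(\EE\cZ)^2}\le n^{O(1)}\iint e^{n'G_j(p,q)/2}\,dp\,dq\le n^{O(1)}.
\]

By the Paley--Zygmund inequality, $\cZ\ge\EE\cZ/2$ with probability at least $n^{-O(1)}$. On that event,
\[
\cR_j(r)^2\le\frac2{n^2}\log\frac2{\EE\cZ}=O(\log n/n).
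\]
Finally, $\cR_j(r)$ is a minimum of $O(n^{-1/2})$-Lipschitz functions of the standardized data. So $\PP(|\cR_j-\EE\cR_j|>t)\le2e^{-\Omega(nt^2)}$. The lower tail forces $\EE\cR_j=O(\sqrt{\log n/n})$, and the upper tail then gives the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:G}}

The number $\psi$ is a convex combination of $p$ and $p^2$, so $|\psi|\le|p|$. If $\phi^2\le\alpha$, then $(1-q^2)^\alpha\le1-\alpha q^2\le1-q^2\phi^2$. In that case $G_0\le G_1\le(1-\alpha)\log(1-p^2)\le0$.

From now on, assume $\phi^2>\alpha$. The weighted AM--GM inequality gives
\[
1-q^2\phi^2=(1-\phi^2)+\phi^2(1-q^2)\ge\Big(\frac{1-\phi^2}{1-\alpha}\Big)^{1-\alpha}\Big(\frac{\phi^2(1-q^2)}\alpha\Big)^\alpha.
\]
Therefore
\begin{equation}\label{eq:G}
G_j\le\log\frac{1-p^2}{1-\phi^2}+\alpha\log\frac{1-\phi^2}{\phi^2}-j\alpha\log(1-\psi^2)-h_\alpha.
\end{equation}
Let $u=(1-|\phi|)/(1+|\phi|)$. From $1-\phi=r^2(1-p)/s$ and $\phi-p=(1-\phi)/r^2$, we get
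\begin{equation}\label{eq:ratio}
\log\frac{1-p^2}{1-\phi^2}=\log\frac s{r^2}+\log\Big(1-\frac{1-\phi}{r^2(1+\phi)}\Big)\le\log\frac s{r^2}-\frac u{r^2}.
\end{equation}

\emph{Part (a).} Use $\psi^2\le p^2$ and $\phi^2>\alpha$ in \eqref{eq:G}, and then apply \eqref{eq:ratio}. This gives
\[
G_1\le(1-\alpha)\log\frac{1-p^2}{1-\phi^2}-\alpha\log\alpha-h_\alpha\le(1-\alpha)\log\frac{(1-\alpha)s}{r^2}\le0.
\]

\emph{Part (b).} Put $L=\log(1/\alpha)$, $\lambda_0=L+\log L$, $\lambda=1/(\alpha r^2)$ and $\delta=1/s$. For $\alpha\le10^{-3}$, we have
\[
L\ge6.9,\qquad\log L\ge1.93,\qquad L-\log L\ge4.96,\qquad\sqrt\alpha\le0.032,\qquad\sqrt\alpha\,\lambda_0\le0.28.
\]
Each quantity is monotone on this range, so it suffices to check these bounds at $\alpha=10^{-3}$. We also have $L+1-\alpha\le h_\alpha/\alpha\le L+1$ and
\begin{equation}\label{eq:Sigma3}
\frac{\Sigma(r)}\alpha=\frac{h_\alpha}\alpha+\log\frac2{1+\delta}-\frac{1-\alpha}\alpha\log(1+\alpha\lambda).
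\end{equation}

At $r=R_0$ we have $\lambda=\lambda_0$. The inequality $\log(1+z)\ge z-z^2/2$ then gives
\[
\Sigma(R_0)/\alpha\le1+\log2-\log L+\alpha\lambda_0+\alpha\lambda_0^2/2\le1.70-1.93+0.05<0.
\]
Thus $R_0<R_*$. For $r\ge R_*$, it follows that $\lambda<\lambda_0$ and $\delta<\alpha\lambda_0\le0.28\sqrt\alpha<0.009$. At $r=R_*$, equation \eqref{eq:Sigma3} gives $\lambda\ge L+\log2+1-\alpha-\delta$. Hence, for $r\ge R_*$ close enough to $R_*$,
\begin{equation}\label{eq:lambda}
\lambda\ge L+\log2+0.9>8.
\end{equation}

Next, $\psi=(\phi^2-\delta^2)/(1-\delta^2)$, which is positive because $\delta^2<\alpha$. Also $(1-\phi^2)/(1-\psi)=1-\delta^2=2\xi/s^2$. Combining \eqref{eq:Sigma2}, \eqref{eq:G} and \eqref{eq:ratio}, we obtain
\begin{equation}\label{eq:key}
G_1\le-\Sigma(r)+\alpha\Big[\log\frac2{\phi^2(1+\psi)}-\lambda u\Big].
\end{equation}
Since $\Sigma(r)\ge0$, it remains to show that the bracket is nonpositive. Write $|\phi|=e^{-w}$ with $0<w<L/2$, so that $u=\tanh(w/2)$. We have $\log\frac2{1+\psi}\le\log2$, and also
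\[
\log\frac2{1+\psi}\le\frac{1-\psi}{1+\psi}=\frac{1-\phi^2}{1+\phi^2-2\delta^2}\le\frac{\tanh w}{1-2\delta^2}\le1.01\,w.
\]
So it suffices that the concave function $\lambda\tanh(w/2)$ dominates $3.01w$ on $[0,1]$ and $2w+\log2$ on $[1,L/2]$. By concavity, only the endpoints need checking. The point $w=0$ is trivial. At $w=1$, we have $\lambda\tanh(1/2)>3.6$, which exceeds both $3.01$ and $2+\log2$. At $w=L/2$, \eqref{eq:lambda} gives
\[
\lambda\tanh(L/4)=\lambda\,\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\ge\lambda-2\sqrt\alpha\,\lambda_0\ge\lambda-0.56>L+\log2.
\]

\emph{Part (c).} At $r=R_0$ we have $\log(s/r^2)\le1/r^2=\alpha\lambda_0$. Then \eqref{eq:G} and \eqref{eq:ratio} give $G_0/\alpha\le f(u)-L-0.999$, where
\[
f(u)=\lambda_0(1-u)+\log\frac{4u}{(1-u)^2},\qquad0<u<u_1:=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.
\]
For $u\le1/2$, use $-2\log(1-u)\le3u$ and maximize over $u$. Since $\lambda_0-3\ge0.8L$,
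\[
f(u)\le\lambda_0+\log(4u)-(\lambda_0-3)u\le L-1+\log\frac{4L}{\lambda_0-3}\le L-1+\log5<L+0.61.
\]
For $1/2\le u\le u_1$, the function $f$ is at most the convex function $\lambda_0(1-u)+2\log\frac2{1-u}$. At $u=1/2$, this function equals $\lambda_0/2+\log16\le L+0.3$. At $u=u_1$, it is at most $2\sqrt\alpha\,\lambda_0+L+2\sqrt\alpha\le L+0.63$. Hence $G_0\le0$. \qed

\subsection{Proof of Theorem~\ref{thm:below}}

Let $0<\eta<(1-\sqrt\alpha)/4$ be a constant to be chosen. Call $(x,y,\mu,t)$ \emph{bad} if $x\in X$, $\|y\|=1$, $\mu,t\ge0$, and
\[
\mu(R-\|x\|)=0,\qquad c(x)=ty,\qquad\|J(x)^\top y+\mu x\|\le\eta.
\]
If there is no bad tuple, then the theorem holds with $v_0=\eta$. Indeed, the case $t>0$ gives $v_n\ge\eta$, and the case $t=0$ gives the last assertion. A minimizer of $\|c\|^2$ on $X$ makes the right side of \eqref{eq:reg} vanish, so it is feasible.

\emph{Step 1: reduction to finitely many labels.} Let $r_0=\min\{R/2,(1-\sqrt\alpha)/(4K)\}$. On $\cE$, a bad tuple has $\|x\|\ge r_0$, since otherwise $\mu=0$ and $\|J(x)^\top y\|\ge(1-\sqrt\alpha)/4$. It also has $\mu,t\le T$ for some $T=T(\alpha,R)$, because $t=\|c(x)\|$ and $\mu R\le\|J(x)\|+1$.

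Write $b=\|b\|\hat b$ with $\|\hat b\|=1$. The \emph{label} of a tuple is $(\|x\|,-\hat b^\top y,\mu,t)$. On $\cE$, the labels of bad tuples lie in the compact set
\[
\Pi=\{(r,m,\mu,t)\in[r_0,R]\times[-1,1]\times[0,T]^2:\ \mu(R-r)=0\}.
\]
Fix a small $0<\theta<\min\{r_0,1\}/2$, and take $\gamma$ from Lemma~\ref{lem:det}. Then choose $\tau\in(0,1)$, and finally $\eta$, so that
\[
\tau/\gamma\le\theta/2,\qquad K\tau/\gamma^2\le\theta/2,\qquad(R+2)\eta\le\theta\tau/2.
\]
Below, the constants in $O(\theta)$ depend only on $\alpha$ and $R$.

Take a finite $\eta$-net inside $\Pi$ for the maximum norm. Its size does not depend on $n$. Fix a point $(r,m,\mu,t)$ of the net, write $V=V_{\mu,t}$, and define
\begin{align*}
\Gamma&=\big\{(x,y)\in\RR^N:\ \big|\|x\|-r\big|\le\theta,\ \big|\|y\|-1\big|\le\theta,\ |\hat b^\top y+m|\le\theta\big\},\\
Y&=\vol\{z\in\Gamma:\ \|V(z)\|\le(1+\theta)\tau\}.
\end{align*}
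Let $\omega_N$ be the volume of the unit ball of $\RR^N$.

\emph{Step 2: a bad tuple makes $Y$ large.} Assume that $\cE$ and the event of Lemma~\ref{lem:det} hold. Suppose a bad tuple with first components $z_0=(x_0,y_0)$ has its label within $\eta$ of $(r,m,\mu,t)$. Then $\|V(z_0)\|\le(R+2)\eta$. Let $H$ be the Jacobian of $V$ at $z_0$. Since $V$ is quadratic, the bound on $Q(\cdot)$ in $\cE$ gives
\[
\|V(z_0+\Delta)-V(z_0)-H\Delta\|\le K\|\Delta\|^2.
\]
If $\|H\Delta\|^2+\gamma^2\|\Delta\|^2\le\tau^2$, then $\|\Delta\|\le\theta/2$, so $z_0+\Delta\in\Gamma$. Moreover,
\[
\|V(z_0+\Delta)\|\le(R+2)\eta+\tau+K\tau^2/\gamma^2\le(1+\theta)\tau.
\]
Thus $Y$ is at least the volume of this ellipsoid:
\begin{equation}\label{eq:Ylow}
Y\ge\omega_N\tau^N\det(H^2+\gamma^2I)^{-1/2}\ge\omega_N\tau^N\exp\Big(-\frac n2\big[\Lambda(r,\mu,t)+O(\theta)\big]\Big).
\end{equation}

\emph{Step 3: the expectation of $Y$ is small.} On $\Gamma$, the component of $y$ orthogonal to $\hat b$ has squared norm at most $1-m^2+5\theta\le e^{-m^2+5\theta}$. A ball of radius $\rho$ in $\RR^k$ has volume at most $(2\pi e\rho^2/k)^{k/2}$. Hence
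\[
\vol\Gamma\le\Big(\frac{2\pi}n\Big)^{N/2}\exp\Big(\frac n2\big[1+\log r^2+\alpha-\alpha\log\alpha-\alpha m^2+O(\theta)+o(1)\big]\Big).
\]
For $(x,y)\in\Gamma$, the equation $V(x,y)=(w_1,w_2)$ is equivalent to
\[
J(x)^\top\frac y{\|y\|}=\frac{w_1-\mu x}{\|y\|},\qquad F(x)=b+ty+w_2.
\]
We apply Lemma~\ref{lem:dens} to the unit vector $y/\|y\|$. The change of variables contributes the factor $\|y\|^{-n}=e^{O(\theta)n}$. Since $(1+\theta)\tau\le\theta$, the density of $V(x,y)$ on the ball of radius $(1+\theta)\tau$ is at most
\[
\Big(\frac n{2\pi}\Big)^{N/2}\exp\Big(\frac n2\big[-\log s-\alpha\log\xi-P(r,\mu,t-m\|b\|)+O(\theta)+o(1)\big]\Big).
\]
By Fubini's theorem, $\EE Y$ is at most this density bound times $\omega_N(1+\theta)^N\tau^N\vol\Gamma$.

\emph{Step 4: conclusion.} By Markov's inequality and \eqref{eq:Sigma2}, the probability that $Y$ reaches the right side of \eqref{eq:Ylow} is at most
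\[
\exp\Big(\frac n2\big[\Sigma(r)+U(r,\mu,t)-P(r,\mu,t-m\|b\|)-\alpha m^2+O(\theta)+o(1)\big]\Big).
\]
By Lemma~\ref{lem:exp}, the bracket is at most $\Sigma(R)+O(\theta)+o(1)$. Since $\Sigma(R)<0$, a small enough $\theta=\theta(\alpha,R)$ makes the probability $e^{-\Omega(n)}$. A union bound over the net shows that, with probability $1-e^{-\Omega(n)}$, no bad tuple exists. \qed

\subsection{Proof of Theorem~\ref{thm:above}}

By Lemma~\ref{lem:G}(a,b), there is $r\in(0,R)$ with $G_1\le0$. By Lemma~\ref{lem:second}, with probability $1-O(1/n)$, the event $\cE$ holds and there is $x_0$ with $\|x_0\|=r$ and
\[
\|c(x_0)\|\le\epsilon_n,\qquad\sigma_{\min}(J(x_0))\le\epsilon_n,\qquad\text{where }\epsilon_n=O(\sqrt{\log n/n}).
\]
For fixed $Q_1,\dots,Q_l$, the map $(x,A)\mapsto c(x)$ is a submersion on $\{x\ne0\}$. By the parametric Sard theorem, almost surely $J$ has full row rank at every nonzero solution of $c(x)=0$.

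If $v_n\le\sqrt{\epsilon_n}$, the desired bound holds. Otherwise, let $\bar x$ minimize $\|c(x)\|+\frac{v_n}2\|x-x_0\|$ over $X$. Comparison with $x_0$ gives $\|c(\bar x)\|\le\epsilon_n$ and $\|\bar x-x_0\|\le2\sqrt{\epsilon_n}$. If $c(\bar x)\ne0$, the optimality condition gives
\[
\dist\big(0,\ J(\bar x)^\top c(\bar x)/\|c(\bar x)\|+\cN_X(\bar x)\big)\le v_n/2,
\]
which contradicts the definition of $v_n$. So $c(\bar x)=0$.

For large $n$, the point $\bar x$ is nonzero and interior to $X$. Hence $\bar\sigma:=\sigma_{\min}(J(\bar x))$ is positive. Choose unit singular vectors $d$ and $y$ with $J(\bar x)d=\bar\sigma y$ and $J(\bar x)^\top y=\bar\sigma d$. At $x=\bar x+td$ with $t\downarrow0$,
\[
c(x)=t\bar\sigma y+O(t^2),\qquad J(x)^\top c(x)=t\bar\sigma^2d+O(t^2).
\]
Applying \eqref{eq:reg} at these points yields
\[
v_n\le\bar\sigma\le\epsilon_n+2K\sqrt{\epsilon_n}=O\big((\log n/n)^{1/4}\big).
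\]

It remains to show $\bar R<3R_*$ for $\alpha>10^{-3}$. We have
\[
\Sigma(\bar R/3)=\alpha\log\frac1\alpha+\alpha\log\frac{2+16\alpha}{1+17\alpha}-(1-\alpha)\log(1+8\alpha).
\]
The function $\log\frac{2+16\alpha}{1+17\alpha}$ is convex on $[0,1]$, so it is at most $(1-\alpha)\log2$. Thus $\Sigma(\bar R/3)\le\alpha(1-\alpha)\big(f_1(\alpha)-f_2(\alpha)\big)$, where
\[
f_1(\alpha)=\log2+\frac{\log(1/\alpha)}{1-\alpha},\qquad f_2(\alpha)=\frac{\log(1+8\alpha)}\alpha.
\]
Both functions are decreasing, and
\begin{align*}
f_1(0.001)&<7.65<f_2(0.01),& f_1(0.01)&<5.5<f_2(0.1),\\
f_1(0.1)&<3.3<f_2(0.45),& f_1(0.45)&<2.17<f_2(1).
\end{align*}
Hence $f_1<f_2$ on $[10^{-3},1)$. This gives $\Sigma(\bar R/3)<0$, that is, $\bar R<3R_*$. \qed

\subsection{Proof of Theorem~\ref{thm:mfcq}}

The interval is nonempty by Lemma~\ref{lem:G}(b), and $v_n\ge v_0$ by Theorem~\ref{thm:below}. The minimum in the statement equals $\sqrt{1+R_0^2}\,\cR_0(R_0)$. Lemmas~\ref{lem:second} and~\ref{lem:G}(c) give the claimed bound for it. \qed

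\subsection{Proof of Corollary~\ref{cor:ialm}}

We work on the intersection of $\cE$ with the event of Theorem~\ref{thm:below}, and we follow the argument of \citet{li2021}. Since $\cN_X(x)$ is a cone, \eqref{eq:reg} and \eqref{eq:inner} give
\[
\|c(x^{k+1})\|\le\frac{C}{\beta_k},\qquad C=\frac{1+B_0+(3+KR)y_{\max}}{v_0}.
\]
Once $\beta_k\ge C/\eps$, the point $x^{k+1}$ is $\eps$-KKT with multiplier $y^k+\beta_kc(x^{k+1})$. This proves the bound on the number of outer iterations.

On $X$, the gradient of $\cL_{\beta_k}(\cdot,y^k)$ is $M_k$-Lipschitz with $M_k=O(\beta_k)$. The feasibility bound gives $\beta_k\|c(x^k)\|^2=O(1)$ for $k\ge1$, and the same holds for $k=0$ because $c$ is bounded on $X$. Therefore
\[
\cL_{\beta_k}(x^k,y^k)-\min_{x\in X}\cL_{\beta_k}(x,y^k)=O(1).
\]
A projected gradient step $x\mapsto x^+$ of size $1/M_k$ lowers this function by at least $\frac{M_k}2\|x^+-x\|^2$. Its stationarity residual at $x^+$ is at most $2M_k\|x^+-x\|$. So \eqref{eq:inner} is reached within $O(\beta_k\eps^{-2})$ steps. Summing the geometric series up to $\beta_k=O(1/\eps)$ gives $O(\eps^{-3})$. \qed

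\end{document}
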